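# LEAP: A Level-set Estimator of Average-reward Policies from Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a good policy from logged transitions is a basic problem in reinforcement learning. Its minimal modeling assumption is *realizability*: a given class of $N$ functions contains the optimal value function. For discounted rewards, realizability is known to suffice for polynomial sample complexity when the data have pushforward coverage with coefficient $C$. We settle the corresponding question for the long-run average reward, where the answer is different. If every policy mixes in $\tau$ steps, the number of samples needed to find an $\epsilon$-optimal policy with probability $1-\delta$ is, up to constant factors,
$$\binom{C+\tau}{\tau}^{\Theta(1)}\cdot\frac{\ln(N/\delta)}{\epsilon^2}.$$
This is polynomial exactly when $C$ or $\tau$ is bounded, and for fixed $\tau$ its degree in $C$ is $2\tau\pm4$. If only the span $B$ of the value function is bounded, no finite sample size suffices. In contrast, the optimal average reward itself can be estimated from $\Theta(CB\ln(N/\delta)/\epsilon^2)$ samples, with no mixing assumption. The same upper bound holds for off-policy evaluation.

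## 1 Introduction

Many sequential decision problems, including queueing, inventory control and long-term medical care, have no natural horizon. Their usual objective is the long-run average reward (Puterman, 1994). Experimentation in such systems is costly, so policies are often learned from data collected earlier.

Consider a Markov decision process (MDP) with a finite but arbitrarily large state set $\mathcal S$ and a finite action set $\mathcal A$. Each pair $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ determines an unknown joint law of a reward $r\in[0,1]$ and a next state $s'$. The *gain* $\rho^\pi$ of a stationary policy $\pi$ is its long-run average reward from the worst initial state. In every weakly communicating MDP, the optimal gain $\rho^*$ and some *value function* $Q^*$ satisfy
$$\rho^*+Q^*(x)=\mathbb E\big[r+\max_{a'}Q^*(s',a')\,\big|\,x\big]\qquad\text{for all }x.\tag{1}$$

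The learner observes $n$ independent transitions $(x_i,r_i,s_i')$, where each $x_i$ is drawn from a distribution $\mu$. To generalize across states, it is given a class $\mathcal F$ of at most $N$ functions $\mathcal X\to[0,B]$, where $B\ge1$. The problem is *realizable* if $\mathcal F$ contains a solution $Q^*$ of (1).

Chen and Jiang (2019) asked whether realizability and exploratory data suffice for learning from polynomially many samples. For discounted rewards, the answer depends on the meaning of "exploratory." Covering the state distribution of every policy is not enough (Foster et al., 2022). A stronger condition, going back to Munos (2003), is *pushforward coverage*: for some integer $C\geq 1$,
$$P(s'\mid x)\le C\,\mu(s',a')\qquad\text{for all }x,s',a'.\tag{2}$$
Under this condition, stated separately for states and actions, Xie and Jiang (2021) showed that
$$\tilde O\Big(\frac{C^2\ln(N/\delta)}{\epsilon^4(1-\gamma)^8}\Big)$$
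samples suffice for discount factor $\gamma$ and normalized error $\epsilon$. Jia et al. (2024) placed both results in a common framework for finite-horizon evaluation. Liu et al. (2025) obtained an $\epsilon^{-2}$ rate for discounted evaluation under a different, spectral condition.

The argument of Xie and Jiang needs the discounted Bellman operator to be a contraction. Without discounting, a small Bellman residual can hide a large error in the value function.

**Example 1.** Take two states and one action. The chain switches state with probability $p$, and the two states have Bernoulli rewards with means $\frac12\pm p\theta$, where $|\theta|\le\frac14$. Their values differ by $\theta$, however small $p$ is. Yet learning the sign of $\theta$ takes $\Omega(1/(p\theta)^2)$ samples.

In small MDPs this phenomenon is harmless. With a simulator, $\tilde O(|\mathcal X|B/\epsilon^2)$ samples yield an $\epsilon$-optimal policy (Zurek and Chen, 2024).

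A common way to exclude it is to assume fast mixing. An MDP has *mixing time at most $\tau$* if, for every deterministic stationary policy and every initial state, the law of the state after $\tau$ steps is within total variation $\frac14$ of that policy's stationary distribution. The tabular rate is then $\tilde\Theta(|\mathcal X|\tau/\epsilon^2)$ (Wang et al., 2024).

For large state spaces, the average-reward guarantees we know of assume more than realizability. They use a second class that models stationary density ratios (Liu et al., 2018; Liao et al., 2022), linear dynamics (Gabbianelli et al., 2024), or Bellman completeness (Lee and Ryu, 2025). To our knowledge, the average-reward case of the question of Chen and Jiang has remained open under (2), with or without fast mixing.

## 2 Contributions

Let $n_{\rm pol}$ be the least $n$ with the following property. For every $\mathcal S,\mathcal A,\mu$ and $\mathcal F$ with $|\mathcal F|\le N$, some learner returns a stationary, possibly randomized, policy $\pi$ with $\rho^\pi\ge\rho^*-\epsilon$, with probability at least $1-\delta$, in every realizable MDP that satisfies (2) and has mixing time at most $\tau$.

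Define $n_{\rm gain}$ in the same way for estimating $\rho^*$ to within $\epsilon$, with a given bound $B$ and no mixing assumption. Throughout,
$$\Gamma=\binom{C+\tau}{\tau}.$$

**Lower Bounds:** Realizability, pushforward coverage and fast mixing together do not give polynomial sample complexity.

**Theorem 2.** *Let $N\ge2$, $\epsilon\le\frac1{64}$ and $\delta\le\frac1{16}$. If $C,\tau\ge50$, then*
$$n_{\rm pol}\ge\Gamma^{1/100}\cdot\frac{\ln(N/\delta)}{7000\,\epsilon^2}.$$
*If $\tau\ge3$ and $C\ge40\tau$, the same bound holds with $(C/80\tau)^{2\tau-4}$ in place of $\Gamma^{1/100}$. The hard instances have two actions and $B=1$.*

For $C=\tau$ the bound is exponential. Fixing $C=50$ and $N=2$ and letting $\tau$ grow shows that no function of $C,B,N,\epsilon,\delta$ bounds the sample complexity. Hence neither tabular rate above survives when $|\mathcal X|$ is replaced by a polynomial in $C$ and $\ln N$.

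**Upper Bounds:** We give an algorithm, LEAP, that tests Bellman residuals on the level sets of differences of candidate functions. Theorem 12 shows that
$$n_{\rm pol}\le\min\Big\{\Gamma^{O(1)},\ O\big(\tau^4(3C)^{2\tau+4}\big)\Big\}\cdot\frac{\ln(N/\delta)}{\epsilon^2}.\tag{3}$$
Thus one binomial coefficient governs the problem for all $C,\tau\ge50$. The analysis replaces contraction with a new bound on how fast a function can grow along a Markov chain with bounded transition densities (Lemma 11).

**Gain Estimation:** Estimating the optimal gain is far easier than attaining it. Theorem 9 shows that $n_{\rm gain}=O(CB\ln(N/\delta)/\epsilon^2)$, and that misspecification of $\mathcal F$ is amplified by at most a factor of 4. The following lemma, proved in Appendix A.2, shows that this sample size is optimal up to a constant.

**Lemma 3.** *For $C\ge4$, $B\ge2$, $N\ge2$ and $\epsilon,\delta\le\frac1{16}$,*
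$$n_{\rm gain}\ge\frac{CB\ln(N/\delta)}{5120\,\epsilon^2}.$$

The same estimator evaluates any given policy whose value function lies in $\mathcal F$. Policy learning therefore becomes polynomial once $\mathcal F$ contains the value function of every candidate policy (Corollary 10).

Our results have three limits. We determine the exponent of $\Gamma$ only up to a large absolute constant. The data are independent transitions, as in Xie and Jiang (2021), and Theorem 2 makes no claim about whole trajectories. Finally, the running times are polynomial in $N$, not in $\ln N$.

## 3 Setup

### 3.1 Notation and Definitions

For $v:\mathcal S\to\mathbb R$, let $Pv(x)=\mathbb E[v(s')\mid x]$. For $f:\mathcal X\to\mathbb R$, let $V_f(s)=\max_af(s,a)$, and let $\pi_f$ be a deterministic policy attaining this maximum. Write $V^*=V_{Q^*}$ and $\pi^*=\pi_{Q^*}$. Let $y_+=\max\{y,0\}$, and let $\operatorname{osc}f=\max f-\min f$.

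If the mixing time is at most $\tau$, any two $\tau$-step laws of a deterministic policy are within total variation $\frac12$. Iterating (1) for $\tau$ steps under $\pi^*$ then gives $\operatorname{osc}V^*\le\tau+\frac12\operatorname{osc}V^*$. Hence $\operatorname{osc}Q^*\le2\tau+1\le3\tau$. Adding a constant to $Q^*$ preserves (1). So when $\tau$ is given, we may discard candidates of larger oscillation, shift the rest, and take $B=3\tau$.

### 3.2 Preliminaries

Two simple properties are used repeatedly.

**Property 4.** *Let $\Delta=f-Q^*$ and $D=V_f-V^*$. Then*
$$\mathbb E[r+V_f(s')-f(x)\mid x]=\rho^*+PD(x)-\Delta(x),$$
*and for every state $s$,*
$$\Delta(s,\pi^*(s))\le D(s)\le\Delta(s,\pi_f(s)).$$

The identity follows from (1), and the inequalities follow from the definition of a greedy policy.

**Property 5.** *For every $x$ and deterministic policy $\pi$, the law of $(s',\pi(s'))$ given $x$ is at most $C\mu$ pointwise. In particular, for $Y\ge0$,*
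$$\mathbb E\big[\max_aY(s',a)\,\big|\,x\big]\le C\,\mathbb E_\mu Y.$$

This restates (2). We also need two standard concentration bounds, proved in Appendix B.

**Lemma 6.** *Let $L\ge1$.*

*(i) Let $\bar Y$ be the average of $m$ independent variables in $[0,R]$. Each of the bounds $\bar Y\le2\,\mathbb E\bar Y+RL/m$ and $\bar Y\ge\frac12\mathbb E\bar Y-RL/m$ holds with probability at least $1-e^{-L}$.*

*(ii) Let $(h_i,Y_i)$, $i\le n$, be i.i.d. real pairs with $|Y_i|\le2B$. With probability at least $1-e^{-L}$,*
$$\sup_t\Big|\frac1n\sum_{i}\mathbf 1\{h_i\ge t\}Y_i-\mathbb E[\mathbf 1\{h_1\ge t\}Y_1]\Big|\le11B\sqrt{L/n}.$$

## 4 An Optimal Estimator for the Gain

### 4.1 Intuition and Results

For every $f$, the minimum over $x$ of $\mathbb E[r+V_f(s')-f(x)\mid x]$ is at most $\rho^*$, with equality for $f=Q^*$ (Odoni, 1969). This minimum cannot be estimated when no state appears twice in the data.

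Pushforward coverage lets us replace the minimum by an average. Let $\nu$ be $\mu$ conditioned on the $1/C$ fraction of pairs where $\Delta=f-Q^*$ is largest. Among distributions bounded by $C\mu$, this one maximizes the mean of $\Delta$. By Properties 4 and 5, $PD(x)\le\mathbb E_\nu\Delta$ for every $x$, and so
$$\mathbb E_\nu[r+V_f(s')-f(x)]\le\rho^*.$$

As $Q^*$ is unknown, we try every $g\in\mathcal F$ in its place, keep the smallest average, and then maximize over $f$. A small quadratic correction cancels the variance of the residuals, which reduces the dependence on the span from $B^2$ to $B$.

Tests built from pairs of candidates go back to Yatracos (1985), and Xie and Jiang (2021) applied them to value functions. Max–min bounds on weighted residuals appear in Jiang and Huang (2020), where the weights form a separate given class. The quadratic correction plays the role of the total-variance argument of Azar et al. (2013).

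### 4.2 Construction

This section treats two problems at once. For the optimal gain, $V_f$ is as above. For the gain of a given policy $\pi$, let $V_f(s)=\sum_a\pi(a\mid s)f(s,a)$ instead. In both cases, assume that some $Q:\mathcal X\to[0,B]$ satisfies
$$\rho+Q(x)=\mathbb E[r+V_Q(s')\mid x]\qquad\text{for all }x.\tag{4}$$
Then $\rho\in[0,1]$ is the gain to be estimated.

Let $L=\ln(5N/\delta)$ and $m=\lfloor n/(8C)\rfloor$. If $m<4BL$, output $\hat\rho=0$. Otherwise set
$$\kappa=\sqrt{\frac{L}{Bm}}\le\frac1{2B},\qquad\phi_\pm(y)=y\pm\kappa y^2.$$
On $[0,B]$, both $\phi_+$ and $\phi_-$ are nondecreasing and 2-Lipschitz. For a set $I$ of $m$ indices, let
$$T_f^\pm(I)=\frac1m\sum_{i\in I}\Big(r_i+\phi_\pm(V_f(s_i'))-\phi_\pm(f(x_i))\Big).$$
Let $I_{f,g}$ consist of the $m$ indices with the largest values of $\phi_+(f(x_i))-\phi_-(g(x_i))$, with ties broken by index. The estimator is
$$\hat\rho=\max_{f\in\mathcal F}\ \min_{g\in\mathcal F}\ T_f^+(I_{f,g}).$$

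The next two lemmas assume $m\ge4BL$ and are proved in Appendix C. The first shows that the two statistics of $Q$ nearly bracket $\rho$.

**Lemma 7.** *Let $I$ be a set of $m$ indices determined by $x_1,\dots,x_n$. Each of the bounds*
$$T_Q^+(I)\ge\rho-7\sqrt{BL/m},\qquad T_Q^-(I)\le\rho+7\sqrt{BL/m}$$
*holds with probability at least $1-e^{-L}$.*

The second is the empirical form of the comparison in Section 4.1.

**Lemma 8.** *For fixed $f,g\in\mathcal F$, with probability at least $1-3e^{-L}$,*
$$T_f^+(I_{f,g})\le T_g^-(I_{f,g})+6BL/m.$$

### 4.3 Applying the Estimator

Combining the two lemmas gives the following theorem, proved in Appendix C.3.

**Theorem 9.** *Assume (2) and (4), and let $\zeta=\min_{f\in\mathcal F}\|f-Q\|_\infty$. With probability at least $1-\delta$,*
$$|\hat\rho-\rho|\le4\zeta+40\sqrt{\frac{CB\ln(5N/\delta)}{n}}.$$

Given a finite policy class $\Pi$, we can evaluate each policy with failure probability $\delta/|\Pi|$ and return the one with the highest estimate.

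**Corollary 10.** *Assume (2), and suppose that for every $\pi\in\Pi$ the class $\mathcal F$ contains a solution of (4) for $\pi$. With probability at least $1-\delta$, the returned policy $\hat\pi$ satisfies*
$$\rho^{\hat\pi}\ge\max_{\pi\in\Pi}\rho^\pi-80\sqrt{\frac{CB\ln(5N|\Pi|/\delta)}{n}}.$$

## 5 A Learner for the Policy

From now on $V_f(s)=\max_af(s,a)$, and we assume only that $Q^*\in\mathcal F$.

### 5.1 Intuition and Results

The greedy policy $\pi_f$ is nearly optimal if $\Delta=f-Q^*$ is nearly constant. Suppose that the residual of $f$ averages to almost zero on every level set of $\Delta$.

We show that a chain started near the top of $\Delta$ and following $\pi_f$ stays near the top for $\tau$ steps. Likewise, a chain started near the bottom and following $\pi^*$ stays near the bottom. If the top and bottom were far apart, one policy could follow $\pi_f$ near the top and $\pi^*$ near the bottom, and that policy would fail to mix.

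The main task is to bound how fast the distance $U$ from the top can grow. The tests show only that its one-step growth ratio is bounded on average under $\mu$. This permits a factor of order $C$ in a single step, and so suggests $C^\tau$ overall. However, a chain that keeps climbing must visit new ranges of values, and all those ranges share one unit of $\mu$-mass.

### 5.2 Growth Along a Covered Chain

Let
$$\Lambda=\min\big\{400(3C)^\tau,\ \Gamma^{12288}\big\}.$$

**Lemma 11.** *Let $x_0,x_1,\dots$ be a Markov chain on $\mathcal X$, started at a fixed $x_0$, whose kernel satisfies $\mathcal K(x,y)\le C\mu(y)$. Let $U,Z:\mathcal X\to(0,\infty)$ satisfy*
$$\mathcal KU\le Z\qquad\text{and}\qquad\mathbb E_\mu[Z/U]\le3.$$
*Then with probability at least $\frac9{10}$, we have $Z(x_t)\le\Lambda Z(x_0)$ for all $t\le\tau$.*

**Proof.** It suffices to prove the claim for each term of the minimum. For the first, write
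$$\frac{Z(x_t)}{Z(x_0)}=(3C)^t\cdot\prod_{j=1}^t\frac{Z(x_j)}{3C\,U(x_j)}\cdot\prod_{j=1}^t\frac{U(x_j)}{Z(x_{j-1})}.$$
Both products are nonnegative supermartingales starting at 1. By Ville's inequality, each ever exceeds 20 with probability at most $\frac1{20}$. This gives the bound $400(3C)^\tau$.

For the second term, define the *level* $\ell(x)=\lfloor\log_{16}Z(x)\rfloor$. For each integer $l$, let
$$q_l=C\,\mathbb E_\mu\big[\mathbf 1\{\ell=l\}\,Z/U\big],\qquad H_l=\max\{1,16\sqrt{q_l}\}.$$
Call $l$ *heavy* if $H_l>1$, and put $C'=768C$. Since $\sum_lq_l\le3C$,
$$\sum_{l\text{ heavy}}H_l^2\le C'.\tag{5}$$
In particular, there are at most $C'$ heavy levels.

*One step.* Let $x$ have level $k$, let $y\sim\mathcal K(x,\cdot)$, and let $p_l=\Pr(\ell(y)=l)$. Then
$$p_l^2\overset{(a)}\le\mathbb E[U(y)]\cdot\mathbb E\Big[\frac{\mathbf 1\{\ell(y)=l\}}{U(y)}\Big]\overset{(b)}\le16^{k+1}\cdot16^{-l}q_l.$$
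Here (a) is the Cauchy–Schwarz inequality. Step (b) uses $\mathcal KU(x)\le Z(x)<16^{k+1}$, the bound $\mathcal K(x,\cdot)\le C\mu$, and $Z\ge16^l$ on level $l$.

Hence $p_l/H_l\le\frac14\,4^{k-l}$. Treating $l<k$ and $l\ge k$ separately,
$$\sum_lp_l\,\frac{2^{l-k}}{H_l}\le\frac12+\frac14\sum_{l\ge k}2^{k-l}=1.$$
Write $\ell_j=\ell(x_j)$ and $\xi_j=2^{\ell_j-\ell_{j-1}}/H_{\ell_j}$. Each $\xi_j$ has conditional mean at most 1 given the past. Therefore every fixed set $T\subseteq\{1,\dots,\tau\}$ satisfies
$$\mathbb E\prod_{j\in T}\xi_j\le1.\tag{6}$$

*Erasing loops.* We use chronological loop erasure (Lawler, 1980), applied at heavy levels only. Fix $1\le t\le\tau$, and scan $j=1,\dots,t$, putting each scanned index into a set $T$. Whenever $\ell_j$ is heavy, find the last $j'\le t$ with $\ell_{j'}=\ell_j$, skip the indices $j+1,\dots,j'$, and resume at $j'+1$.

The level increments in each skipped interval sum to zero, so
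$$2^{\ell_t-\ell_0}=\prod_{j\in T}\xi_j\cdot\prod_{j\in T}H_{\ell_j}.\tag{7}$$
Each heavy level occurs at most once in the second product.

*Counting.* By Vandermonde's identity,
$$\Gamma':=\binom{C'+\tau}{\tau}=\sum_k\binom{C'}k\binom\tau k.$$
Suppose $k\ge1$ heavy levels occur in (7). Then $k\le\min\{C',\tau\}$, and (5) with the AM–GM inequality gives
$$\prod_{j\in T}H_{\ell_j}^2\le(C'/k)^k\le\binom{C'}k\le\Gamma'.$$
If none occurs, the product is 1.

The set $T$ is determined by $t$, the set of first indices of the nonempty skipped intervals, and the set of their last indices. Each of these two sets has at most $\sum_{k\le C'}\binom\tau k\le\Gamma'$ possible values. So $T$ belongs to a fixed family of at most $\tau\Gamma'^2\le\Gamma'^3$ sets.

By (6), Markov's inequality and a union bound, with probability at least $\frac9{10}$ every set in this family has $\prod_{j\in T}\xi_j\le10\Gamma'^3$. On this event, (7) gives, for all $t\le\tau$,
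$$\frac{Z(x_t)}{Z(x_0)}\le16\cdot\big(2^{\ell_t-\ell_0}\big)^4\le16\big(10\,\Gamma'^{7/2}\big)^4\le\Gamma'^{16},$$
where the last step uses $\Gamma'\ge769$. Finally,
$$\Gamma'=\prod_{i=1}^\tau\Big(1+\frac{768C}i\Big)\le\prod_{i=1}^\tau\Big(1+\frac Ci\Big)^{768}=\Gamma^{768}.\qquad\square$$

### 5.3 The Algorithm

For $f\in\mathcal F$, let $\mathcal J_f$ be the family of all sets $\{f-g\ge t\}$ and $\{f-g\le t\}$, where $g\in\mathcal F$ and $t\in\mathbb R$.

> **Algorithm 1: LEAP**
>
> **Input:** the transitions $(x_i,r_i,s_i')_{i\le n}$ and the class $\mathcal F$.
>
> 1. For $f\in\mathcal F$ and $\rho\in[0,1]$, define
> $$\hat{\mathcal E}(f,\rho)=\max_{A\in\mathcal J_f}\Big|\frac1n\sum_{i:\,x_i\in A}\big(r_i+V_f(s_i')-f(x_i)-\rho\big)\Big|.$$
> 2. Find a pair $(\hat f,\tilde\rho)$ that minimizes $\hat{\mathcal E}$.
>
> **Output:** the greedy policy $\hat\pi=\pi_{\hat f}$.

LEAP has no tuning parameters. After the sample is sorted by $f-g$, the sums in Step 1 are prefix and suffix sums. For each $f$, Step 2 minimizes a convex piecewise-linear function of one variable.

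**Theorem 12.** *Assume realizability, (2), and mixing time at most $\tau$. With probability at least $1-\delta$,*
$$\rho^*-\rho^{\hat\pi}\le4000\,\tau C^2\Lambda B\sqrt{\frac{\ln(4N^2/\delta)}n}.$$

Taking $B=3\tau$ and using $\Gamma\ge\max\{2,C,\tau\}$ gives (3). The theorem follows from Lemma 6(ii) and the next lemma, which involves no sampling. Both are proved in Appendix D.

**Lemma 13.** *Under the assumptions of Theorem 12, let $f\in\mathcal F$, $\rho\in\mathbb R$ and $\eta>0$ satisfy*
$$\big|\mathbb E\big[\mathbf 1_A(x)\,(r+V_f(s')-f(x)-\rho)\big]\big|\le\eta\qquad\text{for all }A\in\mathcal J_f,$$
*where $x\sim\mu$. Then $\rho^*-\rho^{\pi_f}\le164\,\tau C^2\Lambda\eta$.*

## 6 The Hard Family

### 6.1 Context and Results

Foster et al. (2022) hide a planted subset inside a large state space, so that the data reveal only dynamics averaged over planted and unplanted states. Jia et al. (2024) show that such averaged dynamics can have exponentially worse coverage than the true ones. They also show that pushforward coverage rules out this loss of coverage.

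We use planted subsets for a different purpose: the averaged dynamics keep good coverage but *mix* exponentially more slowly. Planted states climb a ladder of $k$ rungs quickly, while the other states usually fall back to its base. As in Example 1, a tiny reward change at the base then determines a large change in value. A final group of states turns that change in value into a difference in gain between two actions.

### 6.2 Construction

Fix integers $k,J,K\ge1$ and $d\ge4$, and reals $0<p\le1$ and $0<\theta\le\frac1{32}$. Define
$$\lambda=\frac1{d-1},\qquad\beta=\frac{2\lambda p}{1-\lambda+2\lambda p}\le\frac{4p}d,\qquad h_i=\beta^{k+1-i},$$
$$\rho=\frac12+\theta,\qquad v=\frac{1+\lambda}{1-\lambda}\,\theta\le2\theta,\qquad\sigma=vh_1=v\beta^k.$$

**States.** The actions are $\pm1$. There are $2k+3$ *types* of state. For each $e\in\{\pm1\}$ there is a *base* $(e,0)$ and there are *rungs* $(e,1),\dots,(e,k)$. There is also one *decision type* $\diamond$, which we identify with both $(+1,k+1)$ and $(-1,k+1)$.

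The states of a base are the vectors $z\in\{\pm1\}^J$. The states of each other type are the pairs $(u,y)\in[K]\times[d]$.

The MDP has hidden parameters $b\in\{\pm1\}$, $j\in[J]$ and $\omega\in[d]^K$. A state $(u,y)$ is *planted* if $y=\omega_u$, and is a *decoy* otherwise. To *enter* a base is to move to a uniform state of it. To enter any other type is to move to a uniform planted state of that type.

**Transitions.** All rewards are Bernoulli, with the means given below. Outside the bases there are two kinds of move.

| State and action | Forward move with sign $c\in\{\pm1\}$ | Return move |
|---|---|---|
| Rung $(e,i)$, either action | With probability $p$, enter $(e,i+1)$ with mean reward $\rho+cev(h_{i+1}-h_i)$. Otherwise enter $(e,i)$ with mean reward $\rho$. | Enter $(e,0)$ with mean reward $\rho$. |
| Type $\diamond$, action $a$ | Enter $\diamond$ with mean reward $\frac12+ca\theta$. | Enter $(a,0)$ with mean reward $\frac12$. |

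A planted state makes the forward move with sign $b$. A decoy makes the forward move with sign $-b$ with probability $\lambda$, and otherwise makes the return move.

From state $z$ of base $(e,0)$, action $a$ enters $(e,1)$ with mean reward
$$\rho-\sigma+2\sigma az_j\mathbf 1\{e=b\}.\tag{8}$$
All these means lie in $[\frac14,\frac34]$.

**Data.** The distribution $\mu$ picks a uniform type, a uniform state of that type, and a uniform action.

**Lemma 14.** *Every MDP in this family has the following properties.*

*(i) Equation (1) holds with $\rho^*=\rho$ and a function $Q^*:\mathcal X\to[0,1]$ that depends on $(b,j)$ but not on $\omega$.*

*(ii) Condition (2) holds for every $C\ge10kd$.*

*(iii) The mixing time is at most $\tau$ if $\tau\ge8+4k/p$, or if $p=1$ and $\tau\ge k+2$.*

*(iv) For every stationary policy $\pi$, the loss $\rho^*-\rho^\pi$ equals $2\theta$ times the average of $\pi(-b\mid s)$ over the planted states $s$ of type $\diamond$.*

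Let $\mathcal F$ consist of the $2J$ functions in (i). For large $K$, essentially all information about $b$ comes from the rewards in (8).

**Lemma 15.** *Let $N\ge2$, $\epsilon\le\frac1{64}$ and $\delta\le\frac1{16}$. Set $J=\lfloor N/2\rfloor$ and $\theta=2\epsilon$, and suppose that*
$$n\le\beta^{-2k}\cdot\frac{\ln(N/\delta)}{7000\,\epsilon^2}.$$
*If $K$ is large enough, then for every learner some MDP in the family has $\Pr(\rho^*-\rho^{\hat\pi}>\epsilon)>\delta$.*

The two lemmas are proved in Appendix E. Theorem 2 follows by choosing $k$, $d$ and $p$, as shown in Appendix A.3.

## A Proofs for Section 2

### A.1 A testing lemma

Both lower bounds use the following lemma. It combines the second-moment method (Ingster and Suslina, 2003) with a standard change of measure. The event $E$ may also depend on independent randomness.

**Lemma 16.** *Let $P_1,\dots,P_J$ have densities $1+g_1,\dots,1+g_J$ with respect to $P_0$. Suppose that $|g_j|\le\frac12$, that $\mathbb E_0g_j^2\le\chi$, and that $\mathbb E_0g_jg_{j'}=0$ for $j\ne j'$. Let $N\le3J$, $\delta\le\frac1{16}$ and $n\chi\le\frac1{20}\ln(N/\delta)$. Then every event $E$ with $P_0^n(E)\ge\frac12$ has $P_j^n(E)\ge2\delta$ for some $j$.*

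**Proof.** Let $\alpha_1=\ln(1+J/4)$ and $\alpha_2=\frac12\ln\frac1{8\delta}$. Since $(1+J/4)^{12}\ge3J$, we have $\ln N\le12\alpha_1$. Since $\delta\le\frac1{16}$, we have $\ln\frac1\delta\le8\alpha_2$. Hence $n\chi\le\max\{\alpha_1,\alpha_2\}$.

Suppose $n\chi\le\alpha_1$, and let $\bar P=\frac1J\sum_jP_j^n$. By orthogonality,
$$\chi^2(\bar P\,\|\,P_0^n)\le\frac{(1+\chi)^n-1}J\le\frac14.$$
The total variation distance between $\bar P$ and $P_0^n$ is therefore at most $\frac14$, and $\bar P(E)\ge\frac14\ge2\delta$.

Suppose instead that $n\chi\le\alpha_2$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, we have $\mathrm{KL}(P_0^n\,\|\,P_1^n)\le n\chi$. By data processing,
$$n\chi\ge\tfrac12\ln\frac1{P_1^n(E)}-\ln2.$$
Thus $P_1^n(E)\ge\frac14e^{-2n\chi}\ge2\delta$. $\square$

### A.2 Proof of Lemma 3

Let $J=N-1$, $p=1/B\le\frac12$ and $\theta=8\epsilon\le\frac12$. The states are $\bot$ and the vectors $z\in\{\pm1\}^J$, and the actions are $\pm1$. For $j\in[J]$, MDP $j$ is defined as follows.

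- At $\bot$, the reward is 0. The next state is a uniform $z$ with probability $p$, and is $\bot$ otherwise.
- At $z$, the reward is 1. Action $a$ leads to $\bot$ with probability $p(1-\theta az_j)$, and to a uniform $z'$ otherwise.

MDP 0 is the same with $\theta$ replaced by 0.

Equation (1) holds with $\rho^*=1/(2-\theta)$, $Q^*(\bot,a)=0$ and
$$Q^*(z,a)=1-\rho^*+\big(1-p(1-\theta az_j)\big)\rho^*B.$$
Indeed, the maximum over $a$ is $\rho^*B$. So $Q^*$ takes values in $[0,B]$. Let $\mathcal F$ consist of the value functions of these $N$ MDPs. The optimal gain of MDP 0 is $\frac12$, and that of every other MDP exceeds $\frac12+2\epsilon$.

Let $\mu(z,a)=2^{-J}/C$ and $\mu(\bot,a)=\frac12-\frac1C$. Condition (2) holds because $C\ge4$.

Let $P_j$ be the law of one sample in MDP $j$. Then $g_j$ is zero on transitions from $\bot$. It equals $-\theta az_j$ on transitions from $z$ to $\bot$, and $\theta az_j\,p/(1-p)$ on the remaining ones. These functions are orthogonal and bounded by $\frac12$, and
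$$\mathbb E_0g_j^2=\frac2C\cdot\frac{\theta^2p}{1-p}\le\frac{256\,\epsilon^2}{CB}.$$

An estimator that succeeds on MDP 0 has $P_0^n(|\hat\rho-\frac12|\le\epsilon)\ge\frac12$. If $n\le CB\ln(N/\delta)/(5120\epsilon^2)$, Lemma 16 shows that this event has probability at least $2\delta$ in some MDP $j\ge1$, where it is a failure. $\square$

### A.3 Proof of Theorem 2

By Lemmas 14 and 15, it suffices to choose $k,d,p$ that meet the coverage and mixing constraints, and to bound $\beta^{-2k}$ from below.

For the first claim, let $w=\min\{C,\tau\}$ and $R=\max\{C,\tau\}/w$. Take
$$k=\lfloor w/50\rfloor\ge\frac w{100},\qquad d=\Big\lfloor\frac C{10k}\Big\rfloor\ge\max\Big\{5,\frac C{20k}\Big\},\qquad p=\frac{8k}\tau\le1.$$
Then $10kd\le C$ and $8+4k/p=8+\tau/2\le\tau$. Also
$$\beta\le\frac{4p}d\le\frac{640k^2}{C\tau}\le\frac{0.256}R,$$
so $\beta^{-2}\ge6R$. Since $\binom ab\le(3a/b)^b$,
$$\Gamma=\binom{C+\tau}w\le(6R)^w\le\beta^{-2w}\le\beta^{-200k}.$$

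For the second claim, take $p=1$, $k=\tau-2$ and $d=\lfloor C/(10k)\rfloor\ge4$. Both constraints hold, and $\beta\le4/d\le80\tau/C$. $\square$

## B Proofs for Section 3

### B.1 Proof of Lemma 6

(i) By scaling, take $R=1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. The sum $S=m\bar Y$ therefore satisfies $\mathbb Ee^S\le e^{2\mathbb ES}$ and $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$. Markov's inequality gives both bounds.

(ii) Sort the sample by decreasing $h_i$, so that each set $\{i:h_i\ge t\}$ is a prefix. By symmetrization with independent signs $\varepsilon_i$, followed by Doob's $L^2$ inequality, the expected supremum is at most
$$\frac2n\,\mathbb E\max_{k\le n}\Big|\sum_{i\le k}\varepsilon_iY_{(i)}\Big|\le\frac{8B}{\sqrt n}.$$
Changing one sample changes the supremum by at most $4B/n$. By McDiarmid's inequality, the supremum exceeds its mean by more than $4B\sqrt{L/(2n)}$ with probability at most $e^{-L}$. As $L\ge1$, the two terms sum to at most $11B\sqrt{L/n}$. $\square$

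## C Proofs for Section 4

### C.1 Proof of Lemma 7

Condition on $x_1,\dots,x_n$, which fixes $I$. Write $q_i=Q(x_i)$, $v_i=V_Q(s_i')$ and
$$\xi_i=r_i+v_i-q_i-\rho.$$
By (4), the $\xi_i$ are independent with mean zero, and $|\xi_i|\le B+1\le2B$.

Since $v_i\in[0,B]$ and $|v_i-(q_i+\xi_i)|\le1$, we have $v_i^2\ge(q_i+\xi_i)^2-3B$. For either sign,
$$\pm\big(r_i+\phi_\pm(v_i)-\phi_\pm(q_i)-\rho\big)=\pm\xi_i+\kappa(v_i^2-q_i^2)\ge\alpha_i\xi_i+\kappa\xi_i^2-3\kappa B,$$
where $\alpha_i=2\kappa q_i\pm1$ satisfies $|\alpha_i|\le2$.

Let $y_i=-\kappa\alpha_i\xi_i/4$. Then $|y_i|\le\kappa B\le\frac12$ and $y_i^2\le\kappa^2\xi_i^2/4$, so
$$\exp\Big(-\frac\kappa4\big(\alpha_i\xi_i+\kappa\xi_i^2\big)\Big)\le e^{y_i-y_i^2}\le1+y_i.$$
The right side has mean 1. By independence and Markov's inequality, with probability at least $1-e^{-L}$,
$$\sum_{i\in I}(\alpha_i\xi_i+\kappa\xi_i^2)\ge-4L/\kappa.$$
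On this event,
$$\pm\big(T_Q^\pm(I)-\rho\big)\ge-\frac{4L}{\kappa m}-3\kappa B=-7\sqrt{BL/m}.\qquad\square$$

### C.2 Proof of Lemma 8

Write $I=I_{f,g}$, and define
$$U=\phi_+(f)-\phi_-(g),\qquad W=\phi_+(V_f)-\phi_-(V_g).$$
The rewards cancel in the difference of the two statistics:
$$T_f^+(I)-T_g^-(I)=\frac1m\sum_{i\in I}W(s_i')-\frac1m\sum_{i\in I}U(x_i).\tag{9}$$

We have $W(s)\le\max_aU(s,a)$. When $V_f$ is a maximum, take $a=\pi_f(s)$ and use that $\phi_-$ is nondecreasing. When $V_f$ is an average, apply Jensen's inequality to the convex functions $\phi_+$ and $-\phi_-$.

Let $t$ be a value of $U$ with $\mu(U>t)\le\frac1{4C}\le\mu(U\ge t)$. Put $Y=(U-t)_+$ and $y=C\,\mathbb E_\mu Y$. Since $\operatorname{osc}U\le3B$, the function $Y$ takes values in $[0,3B]$.

*The first average in (9).* We have $W(s)\le t+\max_aY(s,a)$. Given $x_1,\dots,x_n$, the variables $\max_aY(s_i',a)$ are independent, with means at most $y$ by Property 5. By Lemma 6(i), with probability at least $1-e^{-L}$,
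$$\frac1m\sum_{i\in I}W(s_i')\le t+2y+\frac{3BL}m.$$

*The second average in (9).* Choose $w:\mathcal X\to[0,1]$ that equals 1 on $\{U>t\}$, equals 0 on $\{U<t\}$, and has $\mathbb E_\mu w=\frac1{4C}$. For the analysis only, mark each index $i$ independently with probability $w(x_i)$.

The number of marks is binomial with mean at least $2m$. By the Chernoff bound, it is less than $m$ with probability at most $e^{-m/4}\le e^{-L}$.

Given the set of marked indices, the marked $x_i$ are independent with law $4Cw\mu$. Under this law, $U=t+Y$ and $Y$ has mean $4y$. Apply Lemma 6(i) to the first $m$ marked indices, and recall that $I$ maximizes the average of $U$ among sets of size $m$. With probability at least $1-2e^{-L}$,
$$\frac1m\sum_{i\in I}U(x_i)\ge t+2y-\frac{3BL}m.$$
Substituting both bounds into (9) proves the lemma. $\square$

### C.3 Proof of Theorem 9

If $m<4BL$, then $n<8C(m+1)\le40CBL$, and the claimed bound exceeds 1. So assume $m\ge4BL$.

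Let $f^*\in\mathcal F$ satisfy $\|f^*-Q\|_\infty=\zeta$. Since $\phi_\pm$ are 2-Lipschitz, $|T^\pm_{f^*}(I)-T^\pm_Q(I)|\le4\zeta$ for every $I$.

Apply the first bound of Lemma 7 to every $I_{f^*,g}$, the second to every $I_{f,f^*}$, and Lemma 8 to every pair $(f,f^*)$. All these bounds hold with probability at least $1-5Ne^{-L}=1-\delta$. On this event,
$$\hat\rho\ge\min_gT^+_{f^*}(I_{f^*,g})\ge\rho-4\zeta-7\sqrt{BL/m}.$$
In the other direction,
$$\hat\rho\le\max_fT_f^+(I_{f,f^*})\overset{(a)}\le\max_fT^-_{f^*}(I_{f,f^*})+\frac{6BL}m\overset{(b)}\le\rho+4\zeta+10\sqrt{BL/m},$$
where (a) is Lemma 8, and (b) uses Lemma 7 and $BL/m\le\frac14$. The theorem follows because $m\ge n/(16C)$. $\square$

## D Proofs for Section 5

### D.1 Proof of Theorem 12

Let $L=\ln(4N^2/\delta)$ and $\eta_0=11B\sqrt{L/n}$. Apply Lemma 6(ii) with
$$h_i=\pm(f-g)(x_i),\qquad Y_i=r_i+V_f(s_i')-f(x_i)-\rho,$$
for all $f,g\in\mathcal F$, both signs, and $\rho\in\{0,1\}$. With probability at least $1-\delta$, every corresponding average in Algorithm 1 is within $\eta_0$ of its expectation. Each deviation is affine in $\rho$, so the same bound holds for all $\rho\in[0,1]$.

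By (1), all the expectations vanish at $(Q^*,\rho^*)$. Hence
$$\hat{\mathcal E}(\hat f,\tilde\rho)\le\hat{\mathcal E}(Q^*,\rho^*)\le\eta_0.$$
Lemma 13 therefore applies to $(\hat f,\tilde\rho)$ with $\eta=2\eta_0$. The theorem follows since $164\cdot22\le4000$. $\square$

### D.2 Proof of Lemma 13

Let $\Delta=f-Q^*$, $D=V_f-V^*$ and $c=\rho-\rho^*$. Call $w:\mathcal X\to[0,1]$ a *monotone weight* if it is a nondecreasing or nonincreasing function of $\Delta$.

Since $w=\int_0^1\mathbf 1\{w>y\}\,dy$ and $Q^*\in\mathcal F$, every monotone weight is a mixture of indicators of sets in $\mathcal J_f$. By Property 4,
$$\big|\mathbb E_\mu[w\,(PD-\Delta-c)]\big|\le\eta\qquad\text{for every monotone weight }w.\tag{10}$$

Steps 1 and 2 use only (10), coverage, and the inequality $D(s)\le\Delta(s,\pi_f(s))$. By Property 4, they remain valid when $(\Delta,D,c,\pi_f)$ is replaced by $(-\Delta,-D,-c,\pi^*)$. We call this replacement *reflection*.

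*Step 1: removing $c$.* Let $w$ be a nondecreasing weight with $\mathbb E_\mu w=1/C$ that equals 1 above some value of $\Delta$ and 0 below it. Then $\nu=Cw\mu$ maximizes the mean of $\Delta$ among distributions bounded by $C\mu$. By Property 5, $PD(x)\le\mathbb E_\nu\Delta$ for all $x$. Hence (10) gives
$$-C\eta\le\mathbb E_\nu[PD-\Delta-c]\le-c.$$
Together with its reflection, this shows $|c|\le C\eta$. Set $\eta_1=2C\eta$ and $\eta_2=C\eta_1$. Then
$$\big|\mathbb E_\mu[w\,(PD-\Delta)]\big|\le\eta_1\qquad\text{for every monotone weight }w.\tag{11}$$

*Step 2: the chain stays near the top.* Let $M_+=\max_xPD(x)$, attained at $x_0$. By (11),
$$\mathbb E_\mu(\Delta-M_+)_+\le\mathbb E_\mu\big[\mathbf 1\{\Delta>M_+\}(\Delta-PD)\big]\le\eta_1.\tag{12}$$
For every $x$, Property 5 and (12) give
$$\mathbb E\big[(M_+-D(s'))_+\mid x\big]=M_+-PD(x)+\mathbb E\big[(D(s')-M_+)_+\mid x\big]\le M_+-PD(x)+\eta_2.\tag{13}$$

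Define the positive functions
$$U=(M_+-\Delta)_++\eta_2,\qquad Z=M_+-PD+2\eta_2.$$
Let $\mathcal K$ be the kernel that takes $x$ to $(s',\pi_f(s'))$. It is bounded by $C\mu$. Since $\Delta(s',\pi_f(s'))\ge D(s')$, inequality (13) gives $\mathcal KU\le Z$. Moreover,
$$\mathbb E_\mu\frac ZU\overset{(a)}\le1+\mathbb E_\mu\frac{\eta_2}U+\frac1{\eta_2}\,\mathbb E_\mu\Big[\frac{\eta_2}U(\Delta-PD)\Big]\overset{(b)}\le2+\frac{\eta_1}{\eta_2}\le3.$$
Here (a) uses $Z\le U+\eta_2+\Delta-PD$, and (b) applies (11) to the monotone weight $\eta_2/U$.

Run the chain from $x_0$, writing $x_t=(s_t,\pi_f(s_t))$ for $t\ge1$. Since $Z(x_0)=2\eta_2$, Lemma 11 shows that with probability at least $\frac9{10}$ we have $Z(x_t)\le2\Lambda\eta_2$ for all $t\le\tau$.

Let $G=20(\tau+1)\Lambda\eta_2$. By (13) and Markov's inequality, for each $0\le t\le\tau$,
$$\Pr\big(Z(x_t)\le2\Lambda\eta_2\ \text{ and }\ D(s_{t+1})\le M_+-G\big)\le\frac1{10(\tau+1)}.$$
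Thus, with probability at least $\frac45$,
$$D(s_t)>M_+-G\qquad\text{for }t=1,\dots,\tau+1.\tag{14}$$

Let $M_-=\min_xPD(x)$, attained at $x_0'$. By reflection, $\mathbb E_\mu(M_--\Delta)_+\le\eta_1$. Also by reflection, with probability at least $\frac45$ the chain started at $x_0'$ and following $\pi^*$ satisfies
$$D(s_t)<M_-+G\qquad\text{for }t=1,\dots,\tau+1.\tag{15}$$

*Step 3: using mixing.* Suppose that $M_+-M_-\ge2G$. Let
$$\mathcal S_+=\{s:D(s)>\tfrac12(M_++M_-)\},$$
and let $\pi$ equal $\pi_f$ on $\mathcal S_+$ and $\pi^*$ elsewhere. This policy agrees with $\pi_f$ along every path satisfying (14), and with $\pi^*$ along every path satisfying (15).

Started from $P(\cdot\mid x_0)$, the chain of $\pi$ is therefore in $\mathcal S_+$ after $\tau$ steps with probability at least $\frac45$. Started from $P(\cdot\mid x_0')$, it is there with probability at most $\frac15$. This is impossible, as the two laws are within total variation $\frac12$. Hence $M_+-M_-<2G$.

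*Step 4: the loss in gain.* Let $\nu_f$ be the stationary distribution of $\pi_f$. By stationarity and (2), $\nu_f(s)\le C\mu(s,a)$ for all $s,a$. Then
$$\begin{aligned}
\rho^*-\rho^{\pi_f}&\overset{(a)}=\mathbb E_{\nu_f}\big[V^*(s)-Q^*(s,\pi_f(s))\big]\\
&\overset{(b)}\le\mathbb E_{\nu_f}\big[\Delta(s,\pi_f(s))-\Delta(s,\pi^*(s))\big]\\
&\overset{(c)}\le M_+-M_-+2\eta_2.
\end{aligned}$$
Here (a) averages (1) over $\nu_f$, (b) uses that $\pi_f$ is greedy for $f$, and (c) uses (12) and its reflection. The last line is at most
$$2G+2\eta_2\le82\,\tau\Lambda\eta_2=164\,\tau C^2\Lambda\eta.\qquad\square$$

## E Proofs for Section 6

### E.1 Proof of Lemma 14

(i) Define
$$Q(s,a)=\begin{cases}(ab-1)\theta&\text{on type }\diamond,\\ ebv(1-h_i)&\text{on rung }(e,i),\\ ebv(1-h_1)-\sigma+2\sigma az_j\mathbf 1\{e=b\}&\text{at state }z\text{ of base }(e,0).\end{cases}$$
On type $\diamond$ we have $V_Q=0=ebv(1-h_{k+1})$. On base $(e,0)$ we have $V_Q=ebv(1-h_1)+eb\sigma=ebv$. We check that $r+V_Q(s')$ has conditional mean $\rho+Q(s,a)$ everywhere.

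- *Bases.* This is immediate from (8).
- *Rung $(e,i)$.* The forward move with sign $b$ gives mean $\rho+Q$, which handles planted states. The forward move with sign $-b$ gives $\rho+Q-2p\,ebv(h_{i+1}-h_i)$, and the return move gives $\rho+Q+ebv\,h_i$. At a decoy these deviations cancel, because the definition of $\beta$ implies $2\lambda p(h_{i+1}-h_i)=(1-\lambda)h_i$.
- *Type $\diamond$.* A planted state gives $\frac12+ab\theta=\rho+Q$. A decoy gives $\frac12-\lambda ab\theta+(1-\lambda)abv$, which is the same by the definition of $v$.

Since $|Q|\le8\theta\le\frac14$, the function $Q^*=Q+\frac12$ takes values in $[0,1]$. It does not depend on $\omega$.

(ii) If $s'$ is outside the bases, then $P(s'\mid x)\le1/K$ and $\mu(s',a')=1/(2(2k+3)Kd)$. The ratio is at most $2(2k+3)d\le10kd$. If $s'$ is in a base, the ratio is at most $2(2k+3)$.

(iii) Under any policy, the chain reaches a planted state within two steps. It then passes at most $k$ rungs, each in a geometric time of mean $1/p$. From the first move that enters $\diamond$ onward, its state is uniform on the planted states of $\diamond$.

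The time of that move has mean at most $2+k/p$. By Markov's inequality, it exceeds $\tau$ with probability at most $\frac14$ if $\tau\ge8+4k/p$. If $p=1$, it is always at most $k+2$.

(iv) By the proof of (iii), every stationary policy has the uniform distribution on the planted states of $\diamond$ as its limiting distribution. There, action $b$ has mean reward $\rho^*$ and action $-b$ has mean reward $\rho^*-2\theta$. $\square$

### E.2 Proof of Lemma 15

Draw $\omega$ uniformly from $[d]^K$.

*Idealized data.* To generate sample $i$, draw two independent uniform indices $u_i,u_i'\in[K]$. Use them for the current and next state, respectively, whenever that state is outside the bases. The sample depends on $\omega$ only through $\omega_{u_i}$ and $\omega_{u_i'}$.

Define *idealized* data by replacing these $2n$ labels with independent uniform labels. The idealized samples are i.i.d., with a law that we denote by $P_{b,j}$. Conditionally on the $2n$ indices being distinct, the real and idealized data have the same law. Their total variation distance is therefore at most $2n^2/K$.

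*The idealized law.* Consider an idealized sample whose current state is outside the bases. It makes the forward move with sign $b$ with probability $1/d$. It makes the forward move with sign $-b$ with probability $(1-1/d)\lambda=1/d$. The return move involves neither $b$ nor $j$. So the law of such a sample does not depend on $(b,j)$.

Let $P_0$ be the idealized law in which (8) is replaced by $r_0=\rho-\sigma\in[\frac14,\frac34]$. Then $P_{b,j}$ has density $1+g_{b,j}$ with respect to $P_0$, where
$$g_{b,j}=\mathbf 1\{s\text{ has type }(b,0)\}\cdot2\sigma az_j\cdot\frac{r-r_0}{r_0(1-r_0)}.$$
For fixed $b$, these functions are orthogonal because $z$ is uniform. They satisfy $|g_{b,j}|\le8\sigma\le\frac12$. Since $\sigma\le4\epsilon\beta^k$,
$$\mathbb E_0g_{b,j}^2\le\frac{4\sigma^2}{r_0(1-r_0)}\le350\,\epsilon^2\beta^{2k}=:\chi.$$
The hypothesis on $n$ gives $n\chi\le\frac1{20}\ln(N/\delta)$, and $N\le3J$ holds as well.

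*From a policy to a test.* Given the learner's output $\hat\pi$, set $\hat b=+1$ if the average of $\hat\pi(+1\mid s)$ over all states of type $\diamond$ is at least $\frac12$. Otherwise set $\hat b=-1$.

Choose $b$ with $P_0^n(\hat b\ne b)\ge\frac12$. By Lemma 16, some $j$ has $P_{b,j}^n(\hat b\ne b)\ge2\delta$. For the real data with these parameters,
$$\Pr(\hat b\ne b)\ge2\delta-2n^2/K.$$
When $\hat b\ne b$, the average of $\hat\pi(-b\mid s)$ over all states of type $\diamond$ is at least $\frac12$.

*From all states to planted states.* Fix a policy $\pi$ for which this average is at least $\frac12$. The average of $\pi(-b\mid s)$ over the planted states is the mean of $K$ independent variables in $[0,1]$, and its expectation over $\omega$ is at least $\frac12$. By Hoeffding's inequality, it is below $\frac25$ with probability at most $e^{-K/50}$.

Given its internal randomness, the learner has at most $(4|\mathcal S|^2)^n$ possible outputs, one for each data set. Taking a union bound over these outputs and applying Lemma 14(iv),
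$$\Pr\Big(\rho^*-\rho^{\hat\pi}\ge\tfrac45\theta\Big)\ge2\delta-\frac{2n^2}K-(4|\mathcal S|^2)^ne^{-K/50}.$$

Since $|\mathcal S|=(2k+1)Kd+2^{J+1}$ grows linearly in $K$, the right side exceeds $\delta$ for all large $K$, independently of the learner. As $\frac45\theta>\epsilon$, some fixed $\omega$ gives the required MDP. $\square$
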